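# Decentralized Matrix Sensing on Slow Networks: The Exact Strength of the Simplicity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

From a random initialization of size $\mu$, decentralized gradient descent for over-parameterized matrix sensing is known to reach an error polynomial in $\mu$, provided the network mixes almost perfectly. We ask what the exponent of $\mu$ is when the network mixes slowly, and we determine it. For almost all near-isotropic local measurements, the algorithm learns the $r^\star$ directions of the target one at a time and then settles at error $\Theta(\mu^{2\nu})$. The exponent $\nu$ and the learning times solve a triangular linear system. They depend on the first $r^\star$ eigengaps of the gossip matrix, and to first order $\nu$ depends only on the $r^\star$-th gap.

As a result, accuracy $\varepsilon$ costs order $(1-\rho)^{-r^\star}\log(1/\varepsilon)$ iterations on the worst networks with spectral gap $1-\rho$, against $(1-\rho)^{-1}\log(1/\varepsilon)$ on a path. Improving a network can weaken the bias. A slow network also leaves the saddle points sooner than centralized gradient descent. The cause is that disagreement about one direction seeds the next, and the core of the proof shows that this transfer is almost never degenerate.

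## 1 Introduction

A network of $m$ agents wants to estimate a positive semidefinite matrix $\bar Z^\star\in\mathbb R^{d\times d}$ of rank $r^\star<d$. Agent $i$ holds $n$ measurements $y_j=\langle A_j,\bar Z^\star\rangle$, $j\in\mathcal D_i$, with $A_j$ symmetric. Its loss is

$$f_i(\bar U)=\frac1{4n}\sum_{j\in\mathcal D_i}\big(y_j-\langle A_j,\bar U\bar U^\top\rangle\big)^2,\qquad \bar U\in\mathbb R^{d\times r},\quad r\ge r^\star .$$

Maros and Scutari [1] study the following iteration, with gossip matrix $W=(w_{ij})$ and stepsize $\alpha$:

$$\bar U_i^{t+1}=\sum_j w_{ij}\big(\bar V_j^t-\alpha\nabla f_j(\bar V_j^t)\big),\qquad \bar V_j^t=\sum_l w_{jl}\bar U_l^t. \tag{1}$$

Stack the iterates into $U^t\in\mathbb R^{md\times r}$, put $Z^\star=1_m1_m^\top\otimes\bar Z^\star$, and measure the error by

$$\mathcal E_t=\|U^t(U^t)^\top-Z^\star\|_F .$$

They prove that a random initialization of size $\mu$ gives $\mathcal E_t\lesssim\mu^{21/16}$ after $O(\log(1/\mu))$ iterations. This is the quantitative form of the *simplicity bias*: the $r-r^\star$ superfluous directions stay polynomially small. Their theorem requires $\rho:=\|W-1_m1_m^\top/m\|\lesssim m^{-6}$, and the network does not enter the exponent.

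A smaller $\mu$ lengthens the initial, nearly linear phase, and so gives the agents more time to mix. This suggests a question.

> *Can a smaller initialization make up for a slow network at the centralized stepsize? If so, what is the exponent of $\mu$, and which feature of the network determines it?*

The natural guess is an exponent proportional to $1-\rho$. We show that this is right for rank one and fails for every higher rank.

### 1.1 Related works

• **Small initialization in the centralized setting:** Errors polynomial in $\mu$ were obtained in [2, 3]. Jin et al. [4] prove that gradient descent visits the best solutions of rank $1,2,\dots$ in turn, under the restricted isometry property (RIP) and for distinct target eigenvalues. In these works and in [1], each direction grows from its own component of the initialization. On a slow network that component is overtaken, so those arguments do not apply.

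• **Saddle-to-saddle limits:** Li, Luo and Lyu [5] describe the limit $\mu\to0$ by greedy low-rank learning; see also [6]. Our limiting trajectory is a discrete-time, networked version of theirs. Past the first saddle, their description relies on an assumption that the trajectory is aligned with the next unstable direction. For (1) we prove this alignment, along with its higher-dimensional analogues, which the exponent requires. Recursions for passages through successive saddles also appear for diagonal linear networks [7] and noisy heteroclinic networks [8].

• **Network effects in decentralized optimization:** Decentralized gradient methods are classically viewed as gradient descent on a penalized loss [9]. This view gives landscape results for distributed factorization [10], without rates in $\mu$. The spectral gap is known to be an incomplete summary of a network for stochastic methods [11]. Inverse-gap dependences as bad as cubic occur for stochastic gradient tracking [12], and disagreement has been studied as an implicit regularizer [13]. We know of no earlier result in which the power of the inverse gap equals the rank of the solution.

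### 1.2 Major contributions

• **Guarantees:** We prove matching upper and lower bounds for (1) with a stepsize that does not shrink with the network.

**(i)** *Recovery.* A small initialization suffices even when $\rho$ is arbitrarily close to one, for every $r\ge r^\star$.

**(ii)** *Exact exponent and schedule.* We determine the error plateau up to a constant factor, and the learning time of each direction up to an additive constant. The formulas are the same for independent and shared initializations.

**(iii)** *Complexity exponential in the rank.* The worst-case cost of linear convergence is of order $(1-\rho)^{-r^\star}$.

• **Convergence analysis:** We follow the volumes spanned by the not yet learned part of the iterate. At each escape from a saddle, these volumes are multiplied by *transfer determinants*. We show that the determinants do not vanish identically by continuing them meromorphically in an eigenvalue of the target and isolating a pole of maximal order.

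## 2 Preliminaries

### 2.1 Notations

We write $k=r^\star$, $[k]=\{1,\dots,k\}$ and $L=\log(1/\mu)$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\sigma_j$ is the $j$-th singular value. The $q$-th exterior power of $N$ is $\wedge^qN$, so $\|\wedge^qN\|=\sigma_1(N)\cdots\sigma_q(N)$. Products of vectors in $\mathbb R^m$ are entrywise.

Let $\mathcal W=W\otimes I_d$ and $P=W^2$. The eigenvalues of $P$ are $1=p_1\ge p_2\ge\cdots$, with orthonormal eigenvectors $\phi_1=1_m/\sqrt m,\phi_2,\dots$. Thus $p_2=\rho^2$. We choose the basis $e_1,\dots,e_d$ so that $\bar Z^\star=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, with $\lambda_b=0$ for $b>k$, and set

$$\beta_\ell=1+\alpha\lambda_\ell,\qquad g_\ell=\log\beta_\ell,\qquad \gamma_j=\log(p_j/p_{j+1}).$$

So $g_\ell$ is the growth rate of direction $\ell$, and $\gamma_j$ is the $j$-th eigengap of the network. As $\rho\to1$, $\gamma_1\sim2(1-\rho)$.

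### 2.2 Basic definitions and assumptions

**Assumption 1** (target and stepsize). $\lambda_1>\dots>\lambda_k>0$ and $0<\alpha\lambda_1\le1/4$.

**Assumption 2** (slow network). $W$ is symmetric, stochastic and positive definite, $m>k$, and:

1. $p_1,\dots,p_{k+1}$ are simple eigenvalues;
2. none of $\phi_2^2,\dots,\phi_k^2$ is a constant vector;
3. $p_{k+2-\ell}\,\beta_\ell>\beta_{\ell+1}$ for all $\ell\in[k]$.

Condition 2 is automatic for odd $m$. Condition 3 holds whenever $p_{k+1}$ is close enough to one, for example on long paths, or on any graph with sufficiently lazy weights.

• **Measurements:** Put $H_i(E)=\frac1n\sum_{j\in\mathcal D_i}\langle A_j,E\rangle A_j$ and $H=(H_i)_{i\in[m]}$. We call the data *$\delta$-isotropic* if

$$\|H-I\|_\circ:=\max_i\ \sup_{E=E^\top\ne0}\frac{\|H_i(E)-E\|}{\|E\|_*}\le\delta .$$

By polarization, this holds if each agent's measurements satisfy the rank-2 RIP with constant $\delta$. For normalized Gaussian measurements, $n\gtrsim(d+\log m)/\delta^2$ suffices with high probability [14].

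• **Initialization:** We take $U^0=\mu U$. Either $U$ has i.i.d. centered Gaussian entries, as in [1], or $U=1_m\otimes\bar U$ and $\bar U$ has such entries.

### 2.3 Augmented mapping and the exponents

Iteration (1) reads $U^{t+1}=F(U^t)$, where

$$F(U)=M(UU^\top)U,\qquad M(Z)=\mathcal W\Big(I+\alpha\operatorname{blockdiag}_i H_i\big(\bar Z^\star-[\mathcal WZ\mathcal W]_{ii}\big)\Big)\mathcal W .$$

The matrix $M(Z)$ is symmetric. The map $F$ is defined for any number of columns and commutes with orthogonal right multiplication.

For small $\delta$, $F$ has a fixed point $Y_\ell$ near $Y_\ell^\circ=1_m\otimes[\sqrt{\lambda_1}e_1,\dots,\sqrt{\lambda_\ell}e_\ell]$ (Lemma 1). Let $\theta_{\ell,j}$ be the $j$-th largest eigenvalue of $M_\ell:=M(Y_{\ell-1}Y_{\ell-1}^\top)$, with $M_1=M(0)$. Define $t_1,\dots,t_k$ and $\nu$ by

$$\sum_{\ell=1}^j t_\ell\log\theta_{\ell,j+1-\ell}=1\quad(j\in[k]),\qquad \nu=1-\sum_{\ell=1}^k t_\ell\log\theta_{\ell,k+2-\ell}. \tag{2}$$

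The eigenvalues appearing here satisfy $\theta_{\ell,j}=p_j\beta_\ell+O(\delta)$. Subtracting consecutive equations gives $t_j=t_j^\circ+O(\delta)$ and $\nu=\nu^\circ+O(\delta)$, where

$$\boxed{\;t_1^\circ=\frac1{g_1},\qquad t_j^\circ=\frac1{g_j}\sum_{\ell<j}\gamma_{j-\ell}\,t_\ell^\circ\quad(j\ge2),\qquad \nu^\circ=\sum_{\ell\le k}\gamma_{k+1-\ell}\,t_\ell^\circ.\;} \tag{3}$$

For $k=1,2,3$, the value of $\nu^\circ$ is, respectively,

$$\frac{\gamma_1}{g_1},\qquad \frac{\gamma_2}{g_1}+\frac{\gamma_1^2}{g_1g_2},\qquad \frac{\gamma_3}{g_1}+\frac{\gamma_1\gamma_2}{g_1g_2}+\frac{\gamma_1\gamma_2}{g_1g_3}+\frac{\gamma_1^3}{g_1g_2g_3}.$$

## 3 Main Results

Let $T_\ell=\min\{t:\sigma_\ell^2(U^t)\ge m\lambda_\ell/2\}$ be the time at which direction $\ell$ is learned. Put $\varrho=1-\frac12\min\{1-\rho^2,\alpha\lambda_k\}$.

**Theorem 1.** *Under Assumptions 1 and 2 there is $\delta_0>0$, depending only on $W,\alpha,\lambda_1,\dots,\lambda_k$, such that the following holds for Lebesgue-almost every $\delta_0$-isotropic choice of measurement matrices.*

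*The numbers $t_1,\dots,t_k,\nu$ in (2) are positive. For every $r\ge k$ and $\eta>0$ there are $C,\mu_0>0$ such that, for each $\mu<\mu_0$, with probability at least $1-\eta$:*

**(i)** *For all $\ell\in[k]$,* $\;|T_\ell-(t_1+\dots+t_\ell)L|\le C$.

**(ii)** *If $r=k$, then $\mathcal E_t\le C\varrho^{\,t-T_k}$ for all $t\ge T_k$.*

**(iii)** *If $r>k$, then*

$$\mathcal E_t\ge\mu^{2\nu}/C\qquad\text{for }0\le t\le\mu^{-2\nu}/C,$$

$$\mathcal E_t\le C\big(\varrho^{\,t-T_k}+\mu^{2\nu}\big)\qquad\text{for }T_k\le t\le\mu^{-2\nu}/C .$$

• *The relevant gap:* For fixed $g_1,\dots,g_k$, (3) gives $\nu^\circ=\gamma_k/g_1+O(\max_j\gamma_j^2)$. To first order, the bias is set by the gap between the $k$-th and $(k+1)$-th eigenvalues of the network. The usual spectral gap guarantees only $\nu^\circ\ge\gamma_1^k/(g_1\cdots g_k)$.

• *Earlier escape:* As the gaps shrink, $t_1^\circ+\dots+t_k^\circ\to1/g_1$. All directions are then learned in about the time needed for the first. Centralized gradient descent on isotropic data needs about $L/g_k$ steps, longer by a factor close to $\lambda_1/\lambda_k$.

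• *The null set is needed:* With identical data at all agents and a shared initialization, (1) is centralized gradient descent for every $W$.

As in [1, 3], one obtains linear convergence for $r>k$ by taking $\mu$ to be a power of the desired accuracy. The next result gives the cost. Let

$$\Lambda=\frac{t_1+\dots+t_k}{2\nu},$$

and define $\Lambda^\circ$ in the same way from (3).

**Corollary 1.** *In Theorem 1, let $r>k$ and $\mu=\varepsilon^b$ with $b>0$ fixed. Let $T(\varepsilon)$ be the first time at which $\mathcal E_t\le\varepsilon$. For small $\varepsilon$, with probability at least $1-\eta$:*

**(i)** *If $2\nu b<1$, then $T(\varepsilon)\ge\varepsilon^{-2\nu b}/C$.*

**(ii)** *If $2\nu b\ge1$, then $T(\varepsilon)\ge\Lambda\log(1/\varepsilon)-C$.*

**(iii)** *If $2\nu b>1$, then $T(\varepsilon)\le\big(2\nu b\Lambda+(1-\varrho)^{-1}\big)\log(1/\varepsilon)+C$.*

*Moreover, for $\rho$ close to one, the supremum of $\Lambda^\circ$ over networks satisfying Assumption 2 with that value of $\rho$ is*

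$$\frac12\sum_{j=1}^k\frac{g_{j+1}\cdots g_k}{\gamma_1^{\,k+1-j}}=\Theta\big((1-\rho)^{-k}\big). \tag{4}$$

• *Scope:* Theorem 1 is asymptotic in $\mu$, and $C,\mu_0$ depend on the instance. The tolerance $\delta_0$ depends on the network but not on $d$, $n$ or $r$, so the sample size is linear in $d$ even when $r=d$. We do not treat repeated leading eigenvalues, or networks that violate condition 3.

Near-isotropy is required at each agent, which is stronger than the pooled RIP of [1]. It can be imposed on clusters instead. With gossip matrix $W\otimes\frac1c1_c1_c^\top$, each cluster of $c$ agents evolves exactly like one agent holding the cluster's data. Each agent may then hold a single measurement.

### 3.1 Sketch of the proof of Theorem 1

**Phase I (incremental learning).** While direction $\ell$ grows, the fastest modes are close to $\phi_1\otimes e_\ell,\phi_2\otimes e_\ell,\dots$. The first is the signal. The others are disagreements about the right factor of that same direction. By condition 3 they outgrow direction $\ell+1$, so they occupy the next columns of the iterate.

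Different data also tilt the agents' column spaces differently. Averaging matrices that differ in both column space and row space raises the rank. When direction $\ell$ saturates, the column that followed $\phi_{j+1}\otimes e_\ell$ therefore passes to $\phi_j\otimes e_{\ell+1}$, losing only a constant factor. Column $j$ thus grows successively at the rates $\theta_{1,j},\theta_{2,j-1},\dots,\theta_{j,1}$. This gives (2).

**Phase II (refinement).** Column $k+1$ reaches size $\mu^\nu$ and passes into the consensual null space of the target. There, neither gossip nor the linearized gradient contracts it.

**The main difficulty.** Each transfer requires a determinant to be nonzero, and all these determinants vanish at isotropic data. They also depend on the phase at which the discrete trajectory leaves the saddle. Appendix E deals with the first issue and Appendix B.1 with the second.

## 4 Examples

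We evaluate (3) with $\alpha$ and $\bar Z^\star$ fixed.

**(i) A path.** Give each edge weight $1/4$. Then $p_j=\cos^4(\pi(j-1)/(2m))$, so $\gamma_j\sim(2j-1)\gamma_1$ as $m\to\infty$. Hence $\nu^\circ\sim(2k-1)\gamma_1/g_1$ and $\Lambda^\circ=\Theta((1-\rho)^{-1})$.

**(ii) Equally linked communities.** Take $m>k$ agents or clusters, and a small generic perturbation of $W=\rho I+(1-\rho)1_m1_m^\top/m$. Then $\gamma_2,\dots,\gamma_k$ are negligible and $\Lambda^\circ=\Theta((1-\rho)^{-k})$.

**(iii) A better network can be worse.** Let $k=2$. Lower $p_2$ towards $p_3$, keeping the other eigenvalues and all eigenvectors fixed. This decreases $W$ in the semidefinite order and keeps $\gamma_1+\gamma_2$ constant. But

$$g_1\nu^\circ=(\gamma_1+\gamma_2)-\gamma_1+\gamma_1^2/g_2$$

decreases as long as $\gamma_1<g_2/2$. Both the error plateau and $\Lambda^\circ$ increase.

## References

[1] M. Maros, G. Scutari. Decentralized matrix sensing: statistical guarantees and fast convergence. NeurIPS, 2023.

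[2] Y. Li, T. Ma, H. Zhang. Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations. COLT, 2018.

[3] D. Stöger, M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[4] J. Jin, Z. Li, K. Lyu, S. Du, J. Lee. Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. arXiv:2301.11500.

[5] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.

[6] A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.

[7] S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.

[8] Y. Bakhtin. Noisy heteroclinic networks. Probab. Theory Related Fields, 2011.

[9] K. Yuan, Q. Ling, W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim., 2016.

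[10] Z. Zhu, Q. Li, X. Yang, G. Tang, M. Wakin. Global optimality in distributed low-rank matrix factorization. arXiv:1811.03129.

[11] T. Vogels, H. Hendrikx, M. Jaggi. Beyond spectral gap: the role of the topology in decentralized learning. NeurIPS, 2022.

[12] S. Alghunaim, H. Cai, A. Sayed. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958.

[13] Z. Wang, M. Johansson. Decentralized SGD with controlled disagreement finds flatter minima. arXiv:2602.02899.

[14] E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

[15] X. Cabré, E. Fontich, R. de la Llave. The parameterization method for invariant manifolds I, II. Indiana Univ. Math. J., 2003.

# Supplementary Material

## A Preliminaries: The Limiting Trajectory

In the two lemmas below, $H$ may be any tuple of self-adjoint operators on symmetric matrices. They are proved in Appendix D.

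**Lemma 1.** *There is $\delta_1>0$, depending only on $W,\alpha,\lambda_1,\dots,\lambda_k$, such that the following holds for $\delta=\|H-I\|_\circ<\delta_1$ and $\ell\in[k]$.*

**(a)** *$F$ has a fixed point $Y_\ell=Y_\ell^\circ+O(\delta)$ with $\|DF(Y_\ell)\|\le1$, and $Y_k=Y_k^\circ$. Let $\operatorname{dist}_\ell(Y)=\min_O\|Y-Y_\ell O\|_F$, over orthogonal $O$. When this distance is small,*

$$\operatorname{dist}_\ell(F(Y))\le\varrho_\ell\operatorname{dist}_\ell(Y),\qquad\text{where }\varrho_\ell<1\text{ and }\varrho_k=\varrho .$$

**(b)** *$M_\ell$ is positive definite. For $j\le k+2-\ell$, its eigenvalue $\theta_{\ell,j}=p_j\beta_\ell+O(\delta)$ is simple, lies in $(1,2)$, and has a unit eigenvector $v_{\ell,j}=\phi_j\otimes e_\ell+O(\delta)$. We write $\theta_\ell=\theta_{\ell,1}$.*

**(c)** *For fixed $K$ and any fixed number of appended zero columns, the $B$-fold iterate $F^B$ is $O(\theta_\ell^B)$-Lipschitz on the ball of radius $K\theta_\ell^{-B}$ around $[Y_{\ell-1},0]$.*

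**(d)** *For $s>0$, the limit*

$$\Gamma_\ell(s)=\lim_{B\to\infty}F^B\big([Y_{\ell-1},\ \theta_\ell^{-B}s\,v_{\ell,1}]\big)$$

*exists and satisfies $F(\Gamma_\ell(s))=\Gamma_\ell(\theta_\ell s)$. As $s\to0$, $\Gamma_\ell(s)=[Y_{\ell-1},sv_{\ell,1}]+O(s^2)$. As $t\to\infty$, $\operatorname{dist}_\ell(\Gamma_\ell(\theta_\ell^ts))=O(\varrho_\ell^t)$. With $G_\ell=\Gamma_\ell\Gamma_\ell^\top$, every $M(G_\ell(s))$ is invertible.*

Set $M_{k+1}=M(Z^\star)=\mathcal W^2$, $\theta_{k+1,1}=1$ and $v_{k+1,1}=\phi_1\otimes e_{k+1}$. Write

$$\Theta_{\ell,q}=\theta_{\ell,1}\cdots\theta_{\ell,q},\qquad \mathbf v_{\ell,q}=v_{\ell,1}\wedge\dots\wedge v_{\ell,q}.$$

For given $\ell\in[k]$ and $s>0$, let $\mathsf M^t=M(G_\ell(\theta_\ell^ts))$, indexed by $t\in\mathbb Z$. For $j\le k+2-\ell$ and $q\le k+1-\ell$, define

$$x_{\ell,j}(s)=\lim_{B\to\infty}\theta_{\ell,j}^{-B}\,\mathsf M^{-1}\mathsf M^{-2}\cdots\mathsf M^{-B}v_{\ell,j},$$

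$$\omega_{\ell,q}(s)=\lim_{B\to\infty}\Theta_{\ell+1,q}^{-B}\wedge^q(\mathsf M^0\mathsf M^1\cdots\mathsf M^{B-1})\,\mathbf v_{\ell+1,q}.$$

Superscripts on $\mathsf M$ are always time indices. The *transfer determinants* are

$$D_{\ell,q}(s)=\big\langle\omega_{\ell,q}(s),\ x_{\ell,2}(s)\wedge\dots\wedge x_{\ell,q+1}(s)\big\rangle .$$

**Lemma 2.** *These limits exist and are real-analytic in $(H,s)$. The vectors $x_{\ell,j}$ are linearly independent, and $s\,x_{\ell,1}(s)$ is the last column of $\Gamma_\ell(s)$. Moreover, $\langle\omega_{\ell,q},x_{\ell,1}\wedge\zeta\rangle=0$ for every $(q-1)$-vector $\zeta$.*

The next statement is proved in Appendix E.

**Proposition 1.** *There is $\delta_0\in(0,\delta_1)$, depending only on $\delta_1$ and $k$, such that for almost all $\delta_0$-isotropic measurement matrices:*

**(a)** *$D_{\ell,q}(1)\ne0$ for all $\ell,q$;*

**(b)** *the vectors $(1_m^\top\otimes I_d)v_{1,j}$, $j\in[k+1]$, are linearly independent.*

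## B Proof of Theorem 1

Fix data as in Proposition 1, and let $\bar r=\min\{r,k+1\}$. Subtracting consecutive equations in (2) and using $\theta_{\ell,j}>\theta_{\ell,j+1}$ shows inductively that all $t_\ell$ and $\nu$ are positive.

### B.1 The predicted schedule

Let $\xi_j$ be the distance from $U^\top v_{1,j}$ to the span of $U^\top v_{1,1},\dots,U^\top v_{1,j-1}$, for $j\le\bar r$. By Gram–Schmidt, these are independent chi variables multiplied by positive constants. For the shared initialization this uses Proposition 1(b).

Put $S_{1,q}=\mu^q\xi_1\cdots\xi_q$. Recursively, let $\tau_\ell$ be the integer for which

$$s_\ell:=\theta_\ell^{\tau_\ell}S_{\ell,1}\in[1,\theta_\ell),$$

and set

$$S_{\ell+1,q}=s_\ell^{-1}\,|D_{\ell,q}(s_\ell)|\;\Theta_{\ell,q+1}^{\tau_\ell}\,S_{\ell,q+1},\qquad 1\le q\le\bar r-\ell. \tag{5}$$

Let $\mathcal G_K$ be the event that $\|U\|\le K$ and that all $\xi_j$ and all $|D_{\ell,q}(s_\ell)|$ above are at least $1/K$.

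**Lemma 3.** *As $K\to\infty$, $\mathbb P(\mathcal G_K)\to1$ uniformly in $\mu$. On $\mathcal G_K$ we have $\tau_\ell=t_\ell L+O(1)$ and, if $r>k$, $S_{k+1,1}\asymp\mu^\nu$.*

*Proof.* By induction, $S_{\ell,q}$ equals $\xi_\ell\cdots\xi_{\ell+q-1}$ times a function of $(\mu,\xi_1,\dots,\xi_{\ell-1})$. Conditionally on $\xi_1,\dots,\xi_{\ell-1}$, the variable $\log s_\ell$ is therefore a translate of $\log\xi_\ell$ modulo $\log\theta_\ell$.

The density of $\log\xi_\ell$ is bounded and unimodal, so its periodization is bounded. Hence $s_\ell$ has a density bounded uniformly in $\mu$. By Lemma 2 and Proposition 1, $D_{\ell,q}$ has finitely many zeros in $[1,\theta_\ell]$. This proves the first claim, and also shows that (5) is almost surely well defined.

Put $\chi_{\ell,j}=S_{\ell,j}/S_{\ell,j-1}$, with $S_{\ell,0}=1$. On $\mathcal G_K$ we have $\chi_{1,j}\asymp\mu$, and (5) gives $\chi_{\ell+1,j}\asymp\theta_{\ell,j+1}^{\tau_\ell}\chi_{\ell,j+1}$. Thus

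$$S_{j,1}\asymp\mu\prod_{\ell<j}\theta_{\ell,j+1-\ell}^{\tau_\ell}.$$

Since $\theta_j^{\tau_j}S_{j,1}\asymp1$ for $j\le k$, taking logarithms gives the system (2), multiplied by $L$, up to bounded errors. ∎

Fix $K$ with $\mathbb P(\mathcal G_K)\ge1-\eta$. It suffices to show that every sequence $\mu\to0$, with $U\in\mathcal G_K$, has a subsequence on which (i)–(iii) hold for some $C$. Indeed, if no uniform $C,\mu_0$ existed, we could choose a sequence violating the claims with $C\to\infty$.

We pass to a subsequence with $s_\ell\to\bar s_\ell$ for every $\ell$. Below, $o(1)$ refers to this sequence, and $x_{\ell,j},\omega_{\ell,q}$ are evaluated at $\bar s_\ell$.

### B.2 Phase I

Let $\bar T_\ell=\tau_1+\dots+\tau_\ell$, $\bar T_0=0$, $G_0=0$ and $\omega_{0,q}=\mathbf v_{1,q}$.

**Proposition 2.** *For $0\le\ell\le k$, up to an orthogonal right factor, $U^{\bar T_\ell}=[Y,N]$, where $Y$ has $\ell$ columns, $YY^\top\to G_\ell(\bar s_\ell)$, and*

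$$\|\omega_{\ell,q}^\top\wedge^qN\|=(1+o(1))S_{\ell+1,q},\qquad \|\wedge^qN\|=O(S_{\ell+1,q}),\qquad 1\le q\le\bar r-\ell. \tag{6}$$

*Moreover, $T_\ell=\bar T_\ell+O(1)$ for $\ell\in[k]$.*

*Proof.* The case $\ell=0$ is immediate. Assume the claim for $\ell-1$, and shift time so that $\bar T_{\ell-1}=0$. Write $\theta=\theta_\ell$, $\tau=\tau_\ell\to\infty$, and $M^t=M(U^t(U^t)^\top)$. Both blocks of $U^t=[Y^t,N^t]$ evolve by left multiplication by $M^t$. By (6), $\|N^0\|=O(\theta^{-\tau})$.

**Step 1: staying near the saddle.** Let $\Delta_t=\operatorname{dist}_{\ell-1}(Y^t)$. For $\ell=1$ take $\Delta_t=0$ and $\varrho_0=1/2$. While $\Delta_t$ and $\|N^t\|$ are small, Lemma 1 gives

$$\Delta_{t+1}\le\varrho_{\ell-1}\Delta_t+C\|N^t\|^2,\qquad \|N^{t+1}\|\le\big(\theta+C\Delta_t+C\|N^t\|^2\big)\|N^t\|. \tag{7}$$

At each fixed time, $U^t(U^t)^\top$ converges to the corresponding point on the orbit of $G_{\ell-1}(\bar s_{\ell-1})$. We can therefore fix $B_0$ so that $\Delta_{B_0}$ is as small as we like, and then $C_0$ so that $\|N^{B_0}\|\le C_0\theta^{B_0-\tau}$.

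As long as $\|N^t\|\le2C_0\theta^{t-\tau}$, the first inequality in (7) gives

$$\Delta_t\le\varrho_{\ell-1}^{t-B_0}\Delta_{B_0}+C'\theta^{2(t-\tau)}.$$

The relative errors in the second inequality then sum, up to time $\tau-B_1$, to at most $C\Delta_{B_0}+C''\theta^{-2B_1}$. This is below $\log2$ if $B_0$, and then $B_1$, are large. So the assumed bound persists until $\tau-B_1$. Only boundedly many other times remain, and hence

$$\|N^t\|\le C\theta^{t-\tau},\qquad \Delta_t+\|M^t-M_\ell\|\le C\big(\varrho_{\ell-1}^t+\theta^{2(t-\tau)}\big),\qquad 0\le t\le\tau. \tag{8}$$

**Step 2: growth of volumes.** Let $q\le\bar r+1-\ell$. The matrix $\Theta_{\ell,q}^{-1}\wedge^qM_\ell$ has norm one, and its powers converge to $\mathbf v_{\ell,q}\mathbf v_{\ell,q}^\top$. By (8), the matrices $\Theta_{\ell,q}^{-1}\wedge^qM^t$ differ from it by summable amounts, so all their partial products are bounded.

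Replace the factors with $B'\le t<\tau-B$ by the constant matrix. By telescoping, this changes the product by $O(\varrho_{\ell-1}^{B'}+\theta^{-2B})$. The first $B'$ factors converge to those defining $\omega_{\ell-1,q}$. Letting $\mu\to0$ and then $B'\to\infty$, we get, for each fixed $B$,

$$\Theta_{\ell,q}^{-(\tau-B)}\wedge^q(M^{\tau-B-1}\cdots M^0)=\mathbf v_{\ell,q}\,\omega_{\ell-1,q}^\top+O(\theta^{-2B})+o(1). \tag{9}$$

**Step 3: leaving the saddle.** Use (9) with $q=1$, together with (6) and (8). Up to an orthogonal right factor,

$$U^{\tau-B}=[Y_{\ell-1},\ \theta^{-B}\bar s_\ell v_{\ell,1},\ 0]+O(\theta^{-2B})+o(1).$$

By Lemma 1(c), the next $B$ steps magnify the error by at most $O(\theta^B)$. Letting $\mu\to0$ and then $B\to\infty$ gives

$$U^{\tau+t}(U^{\tau+t})^\top\to G_\ell(\theta^t\bar s_\ell)\qquad\text{for every fixed }t\in\mathbb Z. \tag{10}$$

The last $B$ matrices $M^t$ therefore converge to $\mathsf M^{-B},\dots,\mathsf M^{-1}$. Multiply (9) by their normalized exterior powers and let $B\to\infty$. This gives

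$$\wedge^qN^\tau=\Theta_{\ell,q}^\tau\Big[(x_{\ell,1}\wedge\dots\wedge x_{\ell,q})\big(\omega_{\ell-1,q}^\top\wedge^qN^0\big)+o(S_{\ell,q})\Big]. \tag{11}$$

**Step 4: removing the learned column.** By (6) and (11), each $\wedge^qN^\tau$ is asymptotically of rank one. So $\sigma_{q+1}(N^\tau)/\sigma_q(N^\tau)\to0$, and the leading $q$-dimensional left singular space converges to $\operatorname{span}(x_{\ell,1},\dots,x_{\ell,q})$. Also $\sigma_1(N^\tau)\to\bar s_\ell\|x_{\ell,1}\|$.

Rotate $N^\tau$ by its right singular vectors and append its first column to $Y^\tau$. Call the remaining block $N'$. Since $N'\to0$, (10) shows that the Gram matrix of the enlarged block converges to $G_\ell(\bar s_\ell)$.

Let $\hat x_j$ be the projection of $x_{\ell,j}$ orthogonal to $x_{\ell,1}$. Apply (11) with $q+1$ and divide out the first singular value. For some unit vector $u$,

$$\wedge^qN'=\bar s_\ell^{-1}\Theta_{\ell,q+1}^\tau S_{\ell,q+1}\big[(\hat x_2\wedge\dots\wedge\hat x_{q+1})u^\top+o(1)\big].$$

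By Lemma 2, $\langle\omega_{\ell,q},\hat x_2\wedge\dots\wedge\hat x_{q+1}\rangle=D_{\ell,q}(\bar s_\ell)$, which has modulus at least $1/K$. Comparing with (5) proves (6).

**Step 5: the learning times.** During a stage $\ell'\le\ell$ we have $\sigma_\ell(U^t)\le\|N^t\|$. By (8), this is below the threshold defining $T_\ell$ except in the last $O(1)$ steps of the stage. If $\ell'<\ell$, then $\sigma_\ell(U^t)\to0$ in those steps too, by (10). Thus $T_\ell\ge\bar T_\ell-O(1)$. The reverse bound follows from (10) and Lemma 1(a),(d). ∎

With Lemma 3, this proves Theorem 1(i).

### B.3 Phase II

Shift time so that $\bar T_k=0$. If $r=k$, there is no block $N$. The iterate enters the contraction neighborhood of Lemma 1(a) in boundedly many steps, which proves (ii).

Let $r>k$ and $\sigma=S_{k+1,1}\asymp\mu^\nu$. The inequalities (7) now hold with $\Delta_t=\operatorname{dist}_k(Y^t)$, contraction factor $\varrho$, and $\theta$ replaced by $\|\mathcal W^2\|=1$. The argument of Step 1 gives, for any sufficiently small $c>0$,

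$$\|N^t\|\le C\sigma,\qquad \Delta_t+\|M^t-\mathcal W^2\|\le C(\varrho^t+\sigma^2),\qquad 0\le t\le c\sigma^{-2}. \tag{12}$$

This proves the upper bound in (iii).

For the lower bound, put $v=\phi_1\otimes e_{k+1}$. By (6) and the definition of $\omega_{k,1}$, we have $\|v^\top N^B\|\ge3\sigma/4$ for large fixed $B$ and small $\mu$. Since $v^\top\mathcal W^2=v^\top$, (12) gives

$$\|v^\top N^t-v^\top N^B\|\le C(\varrho^B+c)\sigma\le\sigma/4,\qquad B\le t\le c\sigma^{-2},$$

for large $B$ and small $c$. Because $Z^\star v=0$, it follows that $\mathcal E_t\ge\|v^\top N^t\|^2\ge\sigma^2/4$ on this interval.

Before $T_k$, we have $\mathcal E_t\ge m\lambda_k/2$. It remains to cover the boundedly many steps between $T_k$ and $B$. For large $B$, the range of $Y^B$ is nearly orthogonal to $v$. The component of $N^B$ orthogonal to that range then has norm at least $\sigma/2$, so $\sigma_{k+1}(U^B)\gtrsim\sigma$. Since $\sigma_{k+1}(U^{t+1})\le\|M^t\|\sigma_{k+1}(U^t)$, the same bound holds at those earlier steps. Finally, $\mathcal E_t\ge\sigma_{k+1}^2(U^t)$. ∎

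## C Proof of Corollary 1

If $2\nu b<1$, then $\mu^{2\nu}/C>\varepsilon$ for small $\varepsilon$, and (i) follows from the lower bound in Theorem 1(iii). Part (ii) follows from $T(\varepsilon)\ge T_k$. If $2\nu b>1$, then $C\mu^{2\nu}\le\varepsilon/2$ for small $\varepsilon$, and the upper bound in Theorem 1(iii) gives (iii).

By (3), $t_{j+1}^\circ\ge\gamma_1t_j^\circ/g_{j+1}$ and $\nu^\circ\ge\gamma_1t_k^\circ$. Hence $\Lambda^\circ$ is at most (4), with equality in the limit $\gamma_2,\dots,\gamma_k\to0$.

To approach this limit, take $m>k$ odd and start from $\rho I+(1-\rho)1_m1_m^\top/m$. Slightly lower all but one of its eigenvalues equal to $\rho$, making them distinct. The entries stay positive, and Assumption 2 holds for $\rho$ close to one. ∎

## D Proofs of the Intermediate Results

### D.1 Proof of Lemma 1

The map $F$ is a cubic polynomial. In Frobenius norm, its multilinear coefficients are within $O(\delta)$ of those at $H=I$, with constants independent of $d$. The spectral gaps used below are also independent of $d$, and therefore so is $\delta_1$.

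**(a)** We have $F=\mathrm{id}-\alpha\nabla\Phi$, where

$$\Phi(U)=\sum_if_i([\mathcal WU]_i)+\tfrac1{2\alpha}\langle U,(I-\mathcal W^2)U\rangle .$$

So $DF$ is symmetric. At $H=I$, $DF(Y_\ell^\circ)=P\otimes(I-\alpha Q)$, where $Q$ is the Hessian of $\frac14\|\bar Y\bar Y^\top-\bar Z^\star\|_F^2$ at the common block of $Y_\ell^\circ$.

The kernel of $Q$ is the tangent space of the orbit under right rotations. Its other eigenvalues are $\lambda_a+\lambda_{a'}$ for $a\le a'\le\ell$, and $\lambda_a-\lambda_b$ for $a\le\ell<b$. Thus $DF(Y_\ell^\circ)$ has norm below one on the normal space of the orbit. For $\ell=k$, that norm is at most $\max\{\rho^2,1-\alpha\lambda_k\}<\varrho$.

The implicit function theorem on the normal slice gives a critical point $Y_\ell$ of the restriction of $\Phi$, analytic in $H$. By rotation invariance it is a critical point of $\Phi$. Uniqueness gives $Y_k=Y_k^\circ$. At $Y_\ell$, the derivative $DF$ is the identity along the orbit and a strict contraction normal to it. Since $Y-Y_\ell O$ is normal to the orbit for the optimal $O$, Taylor's formula gives the contraction of $\operatorname{dist}_\ell$.

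**(b)** At $H=I$, $M_\ell=P\otimes\operatorname{diag}(1,\dots,1,\beta_\ell,\beta_{\ell+1},\dots)$. The claim follows from Assumption 2 and perturbation of simple eigenvalues.

**(c)** At $[Y_{\ell-1},0]$, $DF$ is the direct sum of $DF(Y_{\ell-1})$ and copies of $M_\ell$, so its norm is $\theta_\ell$. At a small distance $x$ its norm is at most $\theta_\ell+Cx$. By induction, an orbit starting in the given ball stays within $2K\theta_\ell^{t-B}$ of the fixed point for $t\le B-O(1)$. These distances have a bounded sum, so the product of the derivative norms is $O(\theta_\ell^B)$.

**(d)** This is Poincaré's parameterization of the strongest unstable curve; compare [15]. Write $\theta=\theta_\ell$ and $v=v_{\ell,1}$. We have

$$F([Y_{\ell-1},\theta^{-B-1}sv])=[Y_{\ell-1},\theta^{-B}sv]+O(s^2\theta^{-2B}).$$

By (c), successive approximants differ by $O(s^2\theta^{-B})$ for bounded $s$. This gives existence, the functional equation, the expansion at zero, and continuity in $H$ uniformly for bounded $s$.

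At $H=I$, $\Gamma_\ell(\theta^ts)=[Y_{\ell-1}^\circ,\,a_t1_m\otimes e_\ell]$, where

$$a_{t+1}=a_t\big(1+\alpha(\lambda_\ell-a_t^2)\big). \tag{13}$$

Here $a_t\sim\beta_\ell^ts/\sqrt m$ as $t\to-\infty$, and $a_t$ increases to $\sqrt{\lambda_\ell}$. So for some $s_0$, the set $\Gamma_\ell([s_0,2s_0])$ lies well inside the contraction neighborhood of (a). This persists for small $\delta$. Every sequence $(\theta^ts)_t$ meets $[s_0,2s_0]$ because $\theta<2$, which proves the forward convergence.

The whole Gram curve stays close to the isotropic one. The middle factor of $M$ is therefore positive definite along it, and $W$ is invertible. ∎

### D.2 Proof of Lemma 2

By Lemma 1, $\mathsf M^t-M_\ell=O(\theta_\ell^{2t})$ as $t\to-\infty$, and $\mathsf M^t-M_{\ell+1}=O(\varrho_\ell^t)$ as $t\to\infty$. Hence

$$\|\mathsf M^{-1}\cdots\mathsf M^{-B}\|=O(\theta_\ell^B),\qquad \|\wedge^q(\mathsf M^0\cdots\mathsf M^{B-1})\|=O(\Theta_{\ell+1,q}^B).$$

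Successive approximants thus differ by $O(\theta_{\ell,j}^{-B}\theta_\ell^{-B})$ for $x_{\ell,j}$, and by $O(\varrho_\ell^B)$ for $\omega_{\ell,q}$. Both limits exist.

*Analyticity.* The same estimates, and those of Lemma 1(c),(d), hold uniformly for complex $(H,s)$ near a real point, for two reasons.

- The dominant eigenvalues in use stay simple and dominant. The matrices divided by these eigenvalues have uniformly bounded powers, and hence have norm one in uniformly equivalent norms. The remaining matrix $M_{k+1}$ does not depend on $H$.
- The point $Y_\ell Y_\ell^\top$ is an attracting fixed point of the analytic map $Z\mapsto M(Z)ZM(Z)$ on rank-$\ell$ symmetric matrices. Its derivative has spectral radius below one, which persists after complexification. The forward convergence therefore stays geometric.

So the limits are locally uniform limits of holomorphic functions.

*The remaining claims.* We have $x_{\ell,j}(s)=v_{\ell,j}+O(s^2)$ as $s\to0$, and $\theta_{\ell,j}x_{\ell,j}(\theta_\ell s)=M(G_\ell(s))x_{\ell,j}(s)$. Invertibility gives linear independence for all $s$.

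The last column of $\Gamma_\ell(s)$ equals $\mathsf M^{-1}\cdots\mathsf M^{-B}\big(s\theta_\ell^{-B}v_{\ell,1}+O(\theta_\ell^{-2B})\big)$, which converges to $s\,x_{\ell,1}$. In particular, $\mathsf M^{B-1}\cdots\mathsf M^0x_{\ell,1}$ stays bounded. For $\ell<k$ it follows that

$$|\langle\omega_{\ell,q},x_{\ell,1}\wedge\zeta\rangle|\le\lim_{B\to\infty}C\,\Theta_{\ell+1,q-1}^B/\Theta_{\ell+1,q}^B=0 .$$

For $\ell=k$ we have $q=1$, and the pairing vanishes because $G_k(\theta_k^Bs)\to Z^\star$ and $Z^\star v_{k+1,1}=0$. ∎

## E Proof of Proposition 1

For each required nonvanishing statement, we first construct a *witness*: an operator tuple $H$, arbitrarily close to $I$, with $d=k+1$, at which the statement holds. Step 5 then passes to actual measurement matrices.

### E.1 Step 1: The leading coefficient

Fix $\ell,q$ and $s=1$. Write $e=e_\ell$, $f=e_{\ell+1}$, $\lambda=\lambda_\ell$ and $\beta=\beta_\ell$. Given $c,c'\in\mathbb R^m$, put $R=ef^\top+fe^\top$ and $C_i=c_iee^\top+c_i'ff^\top$. Consider

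$$H_i(E)=E+u\,\langle ff^\top,E\rangle ff^\top+\epsilon\big(\langle C_i,E\rangle R+\langle R,E\rangle C_i\big).$$

Let $\beta'=1+\alpha(1+u)\lambda_{\ell+1}$ and $z_{lj}=\beta'p_l/p_j$. For small $u$, Assumption 2 gives

$$1<z_{lj}<\beta,\qquad 1\le l\le q,\quad 2\le j\le q+1. \tag{14}$$

Along $\Gamma_\ell$, the first $\ell-1$ columns remain equal to $Y_{\ell-1}^\circ$. The $i$-th block of the last column of $\mathcal W\Gamma_\ell(\theta_\ell^t)$ is $a_te+\epsilon y_i^tf+O(\epsilon^2)$, with $a_t$ as in (13). Here we used the symmetry $(f,\epsilon)\mapsto(-f,-\epsilon)$.

The $(f,e)$ entry of $H_i$ applied to agent $i$'s residual is $\epsilon\zeta_i^t+O(\epsilon^2)$, where

$$\zeta^t=(\lambda-a_t^2)c+\lambda_{\ell+1}c'-a_ty^t,\qquad y^{t+1}=P(\beta'y^t+\alpha a_t\zeta^t). \tag{15}$$

We have $y^t=O(\beta^t)$ as $t\to-\infty$. This determines the solution of (15), since the difference of two solutions grows by a factor at most $\beta'<\beta$ per step.

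By definition, $D_{\ell,q}(1)=\lim_B\det K^B$, where

$$K^B_{lj}=\theta_{\ell+1,l}^{-B}\,\theta_{\ell,j}^{-B}\;v_{\ell+1,l}^\top\,\mathsf M^{B-1}\cdots\mathsf M^{-B}\,v_{\ell,j}$$

and the indices range as in (14). The convergence is locally uniform in complex $\epsilon$, so the Taylor coefficients converge too.

At $\epsilon=0$, the matrix $\mathsf M^t$ multiplies $\phi_j\otimes e$ by $p_ja_{t+1}/a_t$ and $\phi_l\otimes f$ by $p_l\beta'$. In particular $K^B=0$. Differentiating at $\epsilon=0$ gives

$$\partial_\epsilon K^B_{lj}=\frac{\sqrt{p_lp_j}}{p_l\beta'\,\beta^Ba_{-B}}\sum_{t=-B}^{B-1}z_{lj}^{-t}\langle\phi_l\phi_j,\alpha a_t\zeta^t\rangle+O\big((z_{lj}/\beta)^B+z_{lj}^{-B}\big).$$

The two error terms come from differentiating $v_{\ell,j}$ and $v_{\ell+1,l}$. They vanish in the limit by (14), and $\beta^Ba_{-B}\to m^{-1/2}$. Thus the coefficient of $\epsilon^q$ in $D_{\ell,q}(1)$ is a positive multiple of $\det\mathcal T$, where

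$$\mathcal T_{lj}=\sum_{t\in\mathbb Z}z_{lj}^{-t}\,\langle\phi_l\phi_j,\alpha a_t\zeta^t\rangle .$$

It suffices to make $\det\mathcal T\ne0$ with $u$ arbitrarily small.

### E.2 Step 2: The last transfer

Let $\ell=k$, so that $q=1$ and $\beta'=1$. Choose $u=0$, $c=\phi_2$ and $c'=0$. Then $y^t=\psi_t\phi_2$, where

$$\psi_{t+1}=p_2\big[(1-\alpha a_t^2)\psi_t+\alpha a_t(\lambda-a_t^2)\big].$$

The solution obtained by summing from $-\infty$ is positive and bounded. By (15), $\alpha a_t\zeta^t=(\psi_{t+1}/p_2-\psi_t)\phi_2$. Hence

$$\mathcal T_{12}=m^{-1/2}(p_2^{-2}-1)\sum_tp_2^t\psi_t>0 .$$

### E.3 Step 3: The intermediate transfers

Let $\ell<k$. For $h\in\mathbb R^m$, choose

$$c=h-Ph,\qquad c'=\frac{h+(\alpha\lambda-\beta')Ph}{\alpha\lambda_{\ell+1}} .$$

Substitution shows that (15) is solved by $y^t=a_tPh$, with $\alpha a_t\zeta^t=a_{t+1}h-\beta'a_tPh$. Put $\Psi(z)=\sum_ta_tz^{-t}$. Then

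$$\mathcal T_{lj}=\frac{\beta'}{p_j}\,\Psi\!\Big(\frac{\beta'p_l}{p_j}\Big)\,b_{lj},\qquad b_{lj}=\langle\phi_l\phi_j,\ p_lh-p_jPh\rangle .$$

In particular,

$$b_{1,q+1}=m^{-1/2}(1-p_{q+1}^2)\langle\phi_{q+1},h\rangle,\qquad b_{ll}=p_l\langle(I-P)\phi_l^2,h\rangle\quad(2\le l\le q).$$

The kernel of $I-P$ consists of the constant vectors, so by Assumption 2 these are nonzero linear forms in $h$. Fix $h$ at which none of them vanishes.

We now vary $\beta'$. From (13), $a_t=\sqrt\lambda+O((1-2\alpha\lambda)^t)$ as $t\to\infty$. So $\Psi$ extends meromorphically to the annulus $1-2\alpha\lambda<|z|<\beta$, with one pole, which is simple and located at $z=1$.

For $\beta'\in[1,\beta_{\ell+1}]$, all arguments of $\Psi$ lie in this annulus, because

$$1-2\alpha\lambda<\frac1{\beta_{\ell+1}}<p_q\le\frac{\beta'p_l}{p_j}\le\frac{\beta_{\ell+1}}{p_{q+1}}<\beta .$$

Hence $\det\mathcal T$ extends meromorphically in $\beta'$ to a connected neighborhood of that segment.

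At $\beta'=1$, only the entries with $l=j$ can be singular, since the $p_j$ are distinct. There are $q-1$ such entries. Exactly one term of the determinant contains them all, namely the term that also matches row $1$ with column $q+1$. Its leading coefficient is a nonzero multiple of

$$\Psi(1/p_{q+1})\;b_{1,q+1}\prod_{l=2}^qb_{ll}.$$

This is nonzero: $1<1/p_{q+1}<\beta$, so $\Psi(1/p_{q+1})$ is a convergent sum of positive terms.

Thus $\det\mathcal T$ has a pole of order exactly $q-1$ at $\beta'=1$, or a nonzero value there if $q=1$. It is not identically zero, so its zeros are isolated. We can therefore choose $u$ arbitrarily small with $\det\mathcal T\ne0$.

### E.4 Step 4: The shared initialization

Put $R_i=\sum_{b=2}^{k+1}\phi_b(i)(e_1e_b^\top+e_be_1^\top)$ and

$$H_i(E)=E+\frac\epsilon{\lambda_1}\big(E_{11}R_i+\langle R_i,E\rangle e_1e_1^\top\big).$$

Then $H_i(\bar Z^\star)=\bar Z^\star+\epsilon R_i$. First-order perturbation of the eigenvectors of $M_1$ gives, for $2\le b,j\le k+1$,

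$$\langle\phi_1\otimes e_b,v_{1,j}\rangle=\epsilon\,\frac{\alpha\sqrt{p_j/m}}{p_j\beta_1-\beta_b}\,\mathbf 1_{\{b=j\}}+O(\epsilon^2).$$

The entry with $b=j=1$ is $1+O(\epsilon)$, and the other entries of the first row and column are $O(\epsilon)$. So $\det[\langle\phi_1\otimes e_b,v_{1,j}\rangle]_{b,j\le k+1}$ has a nonzero coefficient at $\epsilon^k$. Its nonvanishing implies (b).

### E.5 Step 5: From witnesses to almost all measurements

Let $\Omega$ be the open set of measurement tuples with $\|H-I\|_\circ<\delta_1$. Each of the finitely many determinants above is real-analytic on $\Omega$. On a connected component, it either vanishes identically or vanishes only on a null set. It therefore suffices to join each $\delta_0$-isotropic tuple, inside $\Omega$, to a tuple at which the determinant is nonzero.

Fix an agent, and let $\mathcal B$ be its normalized measurement map, so that $H_i=\mathcal B^*\mathcal B$. Then

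$$|\langle\mathcal BE,\mathcal BE'\rangle-\langle E,E'\rangle|\le\delta_0\|E\|_*\|E'\|_* . \tag{16}$$

Let $\pi$ be the orthogonal projection of symmetric matrices onto their leading $(k+1)\times(k+1)$ block. By (16), the restriction of $\mathcal B$ to this block is within $C_k\delta_0$ of an isometry $\mathcal O$ with the same range. Let $\Pi$ be the orthogonal projection onto that range. Again by (16),

$$\|\Pi\mathcal B(E-\pi E)\|\le C_k\delta_0\|E\|_* .$$

Take a witness $H^{\rm w}$ with $\|H^{\rm w}-I\|_\circ\le\delta_0$, and define

$$\mathcal B'=\mathcal O\,(H_i^{\rm w})^{1/2}\pi+(I-\Pi)\,\mathcal B\,(I-\pi).$$

Then $\|(\mathcal B'-\mathcal B)E\|\le C_k\delta_0\|E\|_*$. Do this at every agent. If $\delta_0$ is a small enough multiple of $\delta_1$, depending only on $k$, the segment from $\mathcal B$ to $\mathcal B'$ stays in $\Omega$.

At the endpoint, each operator $(\mathcal B')^*\mathcal B'$ maps the leading block into itself and equals $H_i^{\rm w}$ there. So $F$ preserves the matrices whose columns lie in $\mathbb R^m\otimes\operatorname{span}(e_1,\dots,e_{k+1})$. By uniqueness of the fixed points and simplicity of the leading eigenvalues, all objects of Appendix A coincide with those of the witness. The determinant is therefore nonzero at the endpoint. ∎
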